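# The fastest pheromone trail

Claude

*Autonomous unpublished manuscript*

**Abstract.** How quickly can a pheromone trail shuttle an agent between a source and a target? We consider a planar active Brownian particle, with angular diffusivity $D$ and no translational noise, that steers only by the logarithmic gradient of one static field. We minimize its long-run mean round-trip time over all smooth positive fields. Let $\tau$ be Fermat's least time for a one-way trip. In a uniform medium, no field at any gain does better than $\max(\pi\tau,2D\tau^2)$, and this bound is asymptotically sharp for both weak and strong noise. If the speed is smooth, lies between positive constants and varies anywhere at all, the infimum is exactly $2\tau$ at every noise level. It is approached by designed one-way loops of vanishing width. With several sources and targets, delivery in a uniform medium is limited by a quadratic optimal-transport cost. In a heterogeneous medium the linear Monge cost can be approached, provided that least-time routes avoid the other sites.

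---

A foraging trail has to guide traffic in both directions. This is a demanding task for a scalar signal, since a gradient that helps an agent on the way out opposes it on the way home. Argentine ants turn in response to relative differences of concentration [1], and fire ant trails refract between substrates much as light does [2]. These observations raise the question of how much of the work of navigation a chemical field can do by itself.

Models of gradient steering show branched flow [3], and form lanes when agents also sense ahead [4,5]. Krishnan and Mahadevan [6] placed such agents in a refractive medium and obtained least-time paths by adding a corrective control, computed from adjoint equations. A later control formulation gives outbound and returning ants separate fields [7]. For passive particles, potentials have been optimized for one-way escape [8], and Jacka and Hernández-Hernández [9] found the drift that minimizes the commute time of a diffusion on an interval.

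Here we switch off the corrective control of Ref. [6] and ask for the best possible trail. We show that the answer depends on whether the medium is uniform. Variations in walking speed, wherever they occur, are necessary and sufficient for a trail to approach Fermat's time.

***Agents on a frozen trail.*** An agent has position $\mathbf X\in\mathbb R^2$ and heading $\Theta$. Write $\mathbf e=(\cos\theta,\sin\theta)$ and $\mathbf e^\perp=\partial_\theta\mathbf e$. The trail-following dynamics of Ref. [6] are

$$
d\mathbf X=\frac{\mathbf e}{\nu(\mathbf X)}\,dt,\qquad d\Theta=\nabla u(\mathbf X)\cdot\mathbf e^\perp dt+\sqrt{2D}\,d\mathcal W,\tag{1}
$$

where $\mathcal W$ is a Brownian motion and

$$
u=\frac{\beta}{\varepsilon_\theta}\log\phi,\qquad D=\frac{D_\theta}{\varepsilon_\theta}.
$$

The gain $\beta$, noise strength $D_\theta$ and orientation time $\varepsilon_\theta$ are fixed positive numbers. Throughout, the slowness $\nu$ is smooth and lies between two positive constants. A *trail* is any smooth, positive, time-independent field $\phi$.

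The source $A$ and target $B$ are open discs with disjoint closures, and (1) holds inside them too. Fermat's time $\tau$ is the infimum of $\int\nu\,ds$ over paths from $A$ to $B$.

If (1) has a stationary probability law, it is unique, and we denote its averages by $\langle\cdot\rangle$. Let $N_t$ be the largest number of disjoint subintervals of $[0,t]$ over which the stationary agent passes from $A$ to $B$. The delivery rate, mean round-trip time and optimal time are

$$
J=\lim_{t\to\infty}\frac{\mathbb EN_t}{t}=\sup_{t>0}\frac{\mathbb EN_t}{t},\qquad T[\phi]=\frac1J,\qquad T_*=\inf_\phi T[\phi].\tag{2}
$$

The limit equals the supremum by superadditivity. If there is no stationary law, we set $T[\phi]=\infty$. Each leg takes time at least $\tau$, so $T_*\ge2\tau$.

**Theorem 1.** *(a) If $\nu$ is constant, then*

$$
\max(\pi\tau,\,2D\tau^2)\le T_*\le 2D\tau^2+4\tau,\tag{3}
$$

*and $T_*\to\pi\tau$ as $D\to0$.*

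*(b) If $\nu$ is not constant, then $T_*=2\tau$ for every $D>0$.*

All proofs are in the End Matter. The value $2D\tau^2$ agrees with the one-dimensional optimum of Ref. [9] at the effective diffusivity $1/(2D\nu^2)$. The bound (3) involves no diffusion approximation, and covers planar fields with structure far below the persistence length. Part (b) shows that the quadratic law then fails in every other medium, even one that varies only slightly and far from both sites.

***Dimensional analysis.*** Ref. [6] identifies a control length $\ell_{\rm ctrl}=\beta/D_\theta$ and compares it with the distance from source to target. For sustained transport we compare it instead with the heterogeneity length $|\nabla\log\nu|^{-1}$, through the dimensionless number

$$
\Lambda=\ell_{\rm ctrl}\,\inf_{\phi_0>0}\Big\langle|\nabla\log\nu|^2\,\log^2(\phi/\phi_0)\Big\rangle^{1/2},\tag{4}
$$

where $\phi_0$ ranges over constants.

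**Theorem 2.** *In every medium, every trail with a stationary law satisfies*

$$
\frac{2\tau}{T[\phi]}\le\min\Big(\frac2\pi,\frac1{D\tau}\Big)+2\Lambda.\tag{5}
$$

In a uniform medium $\Lambda=0$, and the gain drops out of the bound. The stationary density is then proportional to $\phi^{\nu\beta/\varepsilon_\theta}$, with isotropic headings, as is known for isokinetic Langevin dynamics [10]. A strong trail confines the agents but cannot align them. The factor $2/\pi$ is the mean of $|\cos\theta|$, and it survives as the noise vanishes because the long-time limit is taken first.

***Trail design.*** To see how heterogeneity helps, consider a narrow lane around a closed curve $\Gamma$ with arc length $s$. Let $u=a(s)$ along the lane, let its width be proportional to $h(s)$, and let $\phi$ fall steeply at its edges. A rising concentration turns agents forward. So does a widening lane, since reflections from diverging walls collimate the motion. The combined alignment rate is

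$$
\lambda=a'+\frac1\nu\frac{h'}h.\tag{6}
$$

If $\nu$ is constant, (6) integrates to zero around the loop. Otherwise we can make $\lambda$ any positive constant by taking

$$
a'=\lambda\,\frac{\bar\nu\,(\nu-\bar\nu)}{\operatorname{Var}\nu},\qquad\frac{h'}h=\nu(\lambda-a').\tag{7}
$$

Here the mean $\bar\nu$ and the variance are taken with respect to arc length on $\Gamma$. Both right-hand sides have mean zero, so $a$ and $h$ are periodic.

For example, let half the loop have $\nu=10$ and half have $\nu=1$, the values used in Ref. [6]. In the limit of a sharp interface, (7) gives $a'=11\lambda/9$ and $h'/h=-20\lambda/9$ on the slow half, and the opposite signs on the fast half. The trail strengthens and narrows on slow ground, then fades and widens on fast ground. The net effect is forward alignment on both.

**Theorem 3.** *Let $\Gamma$ be a smooth oriented simple closed curve on which $\nu$ is not constant, and let $\lambda>0$. There is a sequence of trails whose stationary laws concentrate on $\Gamma$, and for which the angle $\psi$ between the heading and the direction of $\Gamma$ satisfies*

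$$
\langle\cos\psi\rangle\longrightarrow\frac{I_1(\lambda/D)}{I_0(\lambda/D)},\tag{8}
$$

*where $I_0$ and $I_1$ are modified Bessel functions.*

As $\lambda\to\infty$, the agent circulates at full speed. If the only heterogeneity is far away, we fold the loop so that it runs between $A$ and $B$ many times per lap. The cost of the detour per delivery then vanishes, which gives Theorem 1(b).

This mechanism belongs to the family of Büttiker–Landauer ratchets [11], and the second term in (6) is the counterpart of the entropic force in a channel [12]. Modulated speed is also known to rectify active particles [13,14]. The additional content here is that an arbitrary prescribed heterogeneity suffices to make the rectification asymptotically perfect.

***Many sources and targets.*** Now take finitely many sources $A_i$ and targets $B_j$, all open discs with disjoint closures, and let $\tau_{ij}$ be their Fermat times. An empty agent loads on entering a source, and a loaded agent unloads on entering a target. The load does not affect its motion. Let $\mathbf J=(J_i^A,J_j^B)$ be the stationary loading and unloading rates, and define

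$$
\mathcal C_k(\mathbf J)=\min\Big\{\sum_{i,j}\gamma_{ij}\tau_{ij}^k:\ \gamma_{ij}\ge0,\ \sum_j\gamma_{ij}=J^A_i,\ \sum_i\gamma_{ij}=J^B_j\Big\}.
$$

**Theorem 4.** *(a) If $\nu$ is constant, every trail with a stationary law satisfies $2D\,\mathcal C_2(\mathbf J)\le1$.*

*(b) In any medium, every such trail satisfies $2\,\mathcal C_1(\mathbf J)\le1$. Suppose that $\nu$ is not constant and that no least-time path from a source to a target meets the closure of a third disc. Then every nonnegative $\mathbf J$ with equal loading and unloading totals and $2\,\mathcal C_1(\mathbf J)=1$ is a limit of rates realized by trails.*

Both costs scale linearly with the rates, so these are statements about the number of agents needed to meet a given demand. In a uniform medium that number is at least $2D$ times the quadratic transport cost. In case (b), twice the Monge cost is asymptotically enough.

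***Discussion.*** Our lower bounds hold for every smooth positive static field, however it was deposited. They therefore apply to any such steady state of the coupled agent–pheromone model under pure trail following. In particular, in a uniform medium no static trail can take over the role of the corrective control of Ref. [6] and sustain least-time transport.

The fast trails are designed, and we do not show that a colony would lay them. Their ratio of largest to smallest width grows exponentially with $\lambda$, so translational noise or finite antenna size would limit their use. The exact value of $T_*$ in a uniform medium at intermediate $D\tau$ remains open, as does the sharpness of Theorem 4(a) for more than two sites.

# End Matter

## Stationary states

The generator of (1) is

$$
L=\nu^{-1}\mathbf e\cdot\nabla+(\nabla u\cdot\mathbf e^\perp)\,\partial_\theta+D\,\partial_\theta^2 .
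$$

The speed is bounded, so the process is nonexplosive and Feller. The field $\partial_\theta$ and its first two brackets with the drift span the tangent space. By Hörmander's theorem [15], any stationary law has a smooth density $f$. By Bony's maximum principle [15], a zero of $f$ would propagate along $\pm\partial_\theta$ and backward along the drift, and hence everywhere. Thus $f>0$, and the stationary law is unique and ergodic.

Let $L^*$ be the adjoint of $L$ for Lebesgue measure. The time-reversed generator is

$$
\tilde LF=\frac{L^*(Ff)}f=-\nu^{-1}\mathbf e\cdot\nabla F+\Big(2D\frac{f_\theta}f-\nabla u\cdot\mathbf e^\perp\Big)F_\theta+DF_{\theta\theta}.
$$

For bounded smooth $F$ we have

$$
\langle LF\rangle=0,\qquad\langle\tilde LF\rangle=0,\tag{A.1}
$$

whenever the integrand in question is an integrable function plus a function of one sign. To see this, multiply $F$ by a radially decreasing cutoff $\chi(\mathbf x/R)$. The extra term is $O(1/R)$, and monotone and dominated convergence apply as $R\to\infty$.

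Write $\mathcal I=\langle(f_\theta/f)^2\rangle$. Integration by parts in $\theta$ gives

$$
|\langle\partial_\theta F\rangle|\le\mathcal I^{1/2}\langle F^2\rangle^{1/2}.\tag{A.2}
$$

When $\nu$ is constant, we may take $\nu=1$ by replacing $(\mathbf x,u)$ with $(\nu\mathbf x,\nu u)$.

## Entropy balance and the speed limit

We prove Theorem 2, which includes the lower bound in (3). We may assume $\Lambda\le1/2$, since otherwise (5) follows from $T\ge2\tau$.

*Anisotropy.* Choose $\phi_0$ for which the average in (4) is finite, and put $v=(\beta/\varepsilon_\theta)\log(\phi/\phi_0)$. Direct differentiation shows that $f_0=\nu e^{\nu v}$ satisfies

$$
L^*f_0=-v\,(\mathbf e\cdot\nabla\log\nu)f_0 .
$$

Hence $G=\log(f_0/f)$ obeys

$$
\tilde LG+DG_\theta^2=-v\,\mathbf e\cdot\nabla\log\nu,\qquad G_\theta=-f_\theta/f .
$$

Apply (A.1) to $\varphi_n(G)$, where $\varphi_n(z)=n\tanh(z/n)$ and $n>2$. Since $|\varphi_n''|\le2\varphi_n'/n$, we get

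$$
D(1-2/n)\langle\varphi_n'(G)G_\theta^2\rangle\le-\langle\varphi_n'(G)\,v\,\mathbf e\cdot\nabla\log\nu\rangle .
$$

Letting $n\to\infty$ gives $D\mathcal I\le\langle\partial_\theta(v\,\mathbf e^\perp\cdot\nabla\log\nu)\rangle<\infty$. Using (A.2) and minimizing over $\phi_0$, we find

$$
\mathcal I^{1/2}\le\Lambda.\tag{A.3}
$$

*Counting deliveries.* We use a regularized form of the backward committor of transition path theory [16]. Give the agent a label that switches from 0 to 1 at rate $r\chi_A(\mathbf X)$, and back at rate $r\chi_B(\mathbf X)$. Here $\chi_A,\chi_B\ge0$ are smooth and positive exactly on $A$ and $B$.

Time averaging gives a stationary law for the labelled process. Let $qf$, with $0\le q\le1$, be the density of label 1. Then $q$ is smooth by hypoellipticity, and

$$
\tilde Lq=s_B-s_A,\qquad s_A=r\chi_A(1-q),\quad s_B=r\chi_Bq .
$$

The rate of label cycles is $J_r=\langle s_A\rangle=\langle s_B\rangle$. Each cycle contains a passage, so $J_r\le J$. Conversely, visits to open discs have positive duration, so each passage is registered with probability tending to one as $r\to\infty$. Fatou's lemma gives $\mathbb EN_t\le t\liminf J_r$, and therefore $J_r\to J$.

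Applying (A.1) to $q^2/2$ gives

$$
D\langle q_\theta^2\rangle=\langle q(s_A-s_B)\rangle\le J_r.\tag{A.4}
$$

More generally, for bounded smooth $\Phi(\mathbf x,q)$ with bounded derivatives,

$$
\langle\Phi_q(s_B-s_A)\rangle=\big\langle\nu^{-1}\mathbf e\cdot\nabla_{\mathbf x}\Phi-D\Phi_{qq}q_\theta^2\big\rangle.\tag{A.5}
$$

Let $d(\mathbf x)$ be the Fermat time from $A$ to $\mathbf x$, truncated at $\tau$. Then $|\nabla d|\le\nu$ almost everywhere. Taking $\Phi=(q-\tfrac12)d$, which is allowed by mollification, yields

$$
\tau J_r=\langle(q-\tfrac12)g\rangle,\qquad g=\nu^{-1}\mathbf e\cdot\nabla d=g_0(\mathbf x)\cos\omega,\tag{A.6}
$$

where $0\le g_0\le1$ and $\omega$ is the angle from $\nabla d$ to $\mathbf e$.

*The two bounds.* Put $\mathcal E=2\tau J_r$. The function $|\cos\omega|-2/\pi$ has a periodic primitive bounded by 1. So (A.2), (A.3) and (A.6) give

$$
\mathcal E\le\langle|g|\rangle\le2/\pi+\Lambda .
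$$

This suffices when $D\tau\le\pi/2$.

For the other case, note that $\sin^2\omega-\frac12=-\frac14\partial_\omega\sin2\omega$. Hence $\langle g_\theta^2\rangle\le S^2$, where $S^2=\frac12+\frac\Lambda4$. Since $g_{\theta\theta}=-g$, we can rewrite (A.6) and apply (A.2)–(A.4):

$$
\tau J_r=\langle q_\theta g_\theta\rangle-\big\langle\partial_\theta[(q-\tfrac12)g_\theta]\big\rangle\le S\Big(\sqrt{J_r/D}+\frac\Lambda2\Big).
$$

It follows that

$$
\mathcal E\le S\sqrt{\frac{2\mathcal E}{D\tau}}+S\Lambda\le\frac{\mathcal E}2+\frac{S^2}{D\tau}+S\Lambda .
$$

For $D\tau\ge\pi/2$ and $\Lambda\le1/2$ this gives

$$
\mathcal E\le\frac1{D\tau}+\Big(\frac1\pi+2\sqrt{5/8}\Big)\Lambda\le\frac1{D\tau}+2\Lambda .
$$

Letting $r\to\infty$ proves Theorem 2. ∎

## The straight channel

We complete the proof of Theorem 1(a), with $\nu=1$. Here and below, $w$ is a fixed smooth convex function with $w=0$ on $(-\infty,0]$ and $0<w'\le1$ on $(0,\infty)$.

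Take $\ell$ slightly larger than $\tau$. Choose Cartesian coordinates and $0<\delta<\ell$ so that $\{0\}\times[-2\delta,2\delta]\subset A$ and $\{\ell\}\times[-2\delta,2\delta]\subset B$. Set

$$
u=-w(-Mx)-w(M(x-\ell))-W(y),\qquad W(y)=w(M(|y|-\delta)).
$$

The stationary density is proportional to $e^u$. As $M\to\infty$, it converges in $L^1$ to the uniform density on $[0,\ell]\times[-\delta,\delta]$ with isotropic headings. For $0\le x\le\ell$, the quantity $p=e^{-W}\cos\theta$ satisfies $Lp=-Dp$.

Cut the path into legs at alternate hits of the lines $x=0$ and $x=\ell$. Let $J'$ be the rate of legs in each direction. On a rightward leg use $F=Dx_+^2+2x_+p$, whose Itô drift is

$$
\mathbf 1_{x>0}\,[\,2p\cos\theta+2Dx(\cos\theta-p)\,].
$$

On a leftward leg replace $(x,p)$ by $(\ell-x,-p)$ in $F$. In both cases the drift is at least

$$
\mathbf 1_{0<x<\ell}\,[\,2e^{-W}\cos^2\theta-2D\ell(1-e^{-W})\,],
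$$

whose stationary mean is $1-o(1)$.

The function $F$ is bounded on its leg. It starts at zero and ends at a value at most $D\ell^2+2\ell|\cos\theta|$. For $0<m\le1$, write $|\cos\theta|\le m+(|\cos\theta|-m)_+$. The marginal density of $x$ is at most $1/\ell$. By Rice's formula, the sum of $(|\cos\theta|-m)_+$ over outward crossings of either line has mean rate at most

$$
\frac1{2\pi\ell}\int_{-\pi/2}^{\pi/2}(\cos\theta-m)_+\cos\theta\,d\theta .
$$

Sum Itô's formula over the legs, take long-time averages, and use $\frac2\pi\int_{-\pi/2}^{\pi/2}\cos^2\theta\,d\theta=1$. This gives

$$
J'\,(2D\ell^2+4m\ell)\ge\frac2\pi\int_{-\pi/2}^{\pi/2}\min(\cos\theta,m)\cos\theta\,d\theta-o(1).\tag{A.7}
$$

A leg that ends at $|y|>2\delta$ spends its last $\delta$ units of time in $|y|>\delta$. Such legs have rate $o(1)$, so $J\ge J'-o(1)$.

Let $M\to\infty$ and then $\ell\downarrow\tau$. Taking $m=1$ in (A.7) gives $T_*\le2D\tau^2+4\tau$. The integral term in (A.7) is asymptotic to $4m/\pi$ for small $m$. Letting $D\to0$ and then $m\to0$ therefore gives $\limsup T_*\le\pi\tau$. ∎

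## Confinement and alignment in a closed lane

We prove Theorem 3. Fix $\lambda$, and take $a$ and $h>0$ from (7).

*Construction.* Let $y$ be the signed distance to the left of $\Gamma$, let $\kappa(s)$ be its curvature, and put $\eta=y/h(s)$. For small $\delta_0$, the pair $(s,\eta)$ gives coordinates near the annulus $|\eta|\le\delta_0$.

Let $\mathbf t=(\cos\alpha,\sin\alpha)$ be the forward unit tangent to the level curves of $\eta$. Put $\mathbf n=\mathbf t^\perp$ and $\psi=\theta-\alpha$. A level curve makes the angle $\arctan[yh'/(h(1-\kappa y))]$ with the tangent to $\Gamma$. Hence, on $\Gamma$,

$$
\mathbf t\cdot\nabla\alpha=\kappa,\qquad\mathbf n\cdot\nabla\alpha=h'/h .
$$

Let $u_0$ be smooth, compactly supported, and equal to $a(s)+y\kappa(s)/\nu(\Gamma(s))$ on the annulus. Its generator $L_0$ satisfies

$$
L_0\psi=-\Big(\mathbf t\cdot\nabla u_0+\frac{\mathbf n\cdot\nabla\alpha}\nu\Big)\sin\psi+\Big(\mathbf n\cdot\nabla u_0-\frac{\mathbf t\cdot\nabla\alpha}\nu\Big)\cos\psi=-\lambda\sin\psi+O(\eta).\tag{A.8}
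$$

By the smooth Schoenflies theorem and the uniqueness of collars, there is a diffeomorphism $\Psi$ of the plane with $|\Psi|=1\pm\eta$ on the annulus and $|\Psi(\mathbf x)|=|\mathbf x|$ for large $|\mathbf x|$. The sign depends on the orientation of $\Gamma$.

Given $\delta<\delta_0/2$, set $\zeta=Z(|\Psi|)$, where $Z$ is smooth and satisfies:

- $Z'<0$ on $(0,1)$ and $Z'>0$ on $(1,\infty)$;
- $Z(1-\delta)=Z(1+\delta)=0$;
- $Z(r)=1-r^2$ near zero, and $Z(r)=r$ for large $r$.

The lane is $\{\zeta\le0\}=\{|\eta|\le\delta\}$. The only critical point of $\zeta$ off $\Gamma$ is a nondegenerate maximum at $\mathbf x_0=\Psi^{-1}(0)$. Our trail is

$$
u=u_0-W,\qquad W=w(M\zeta).
$$

*Confinement.* We claim that a stationary law exists for large $M$, and that under this law

$$
\mathbb P(M\zeta\ge\epsilon)\to0\quad\text{as }M\to\infty,\quad\text{for every }\epsilon>0.\tag{A.9}
$$

First consider $F=-\chi_0\,\mathbf e\cdot\nabla\zeta$, where the cutoff $\chi_0\ge0$ equals 1 near $\mathbf x_0$ and is compactly supported in $\{\zeta>0\}$. Then

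$$
LF=L_0F+\chi_0Mw'(M\zeta)(\mathbf e^\perp\cdot\nabla\zeta)^2\ge L_0F .
$$

At $\mathbf x_0$ we have $L_0F=-\nu^{-1}\mathbf e\cdot(\nabla\nabla\zeta)\mathbf e>0$ for every heading. Fix $U=\{|\Psi|<r_0\}$ so small that $L_0F$ has a positive lower bound on $U$, and put $E=\{M\zeta\ge\epsilon\}\setminus U$. For large $M$, (A.1) shows that any stationary law has $\mathbb P(U)\le C\,\mathbb P(E)$, with $C$ independent of $M$. It remains to prove existence and to bound $\mathbb P(E)$.

Choose a smooth function $m$ of $|\Psi|$, with values in $[0,1]$, that equals 1 on $E$ and vanishes on $\{M\zeta\le\epsilon/2\}\cup\{|\Psi|\le r_0/2\}$. Then $K=\int_1^{|\Psi|}mZ'\,dr$ is nonnegative and $\nabla K=m\nabla\zeta$. Put $b=m|\nabla\zeta|/\nu$. There are constants $b_\pm>0$, independent of $M$, with $b\le b_+$ everywhere and $b\ge b_-$ on $E$.

Fix a smooth $\chi$, with values in $[0,1]$, that equals 1 on $\{\zeta\ge0,\ |\Psi|\ge r_0/2\}$ and vanishes near $\Gamma$ and $\mathbf x_0$. Let $\vartheta$ be the angle from $\nabla\zeta$ to $\mathbf e$. For $0<\varrho\le1$ define $H(\vartheta)=\sqrt{\varrho^2+1-\cos\vartheta}$, so that

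$$
H'=\frac{\sin\vartheta}{2H},\qquad H''=\frac{2\varrho^2\cos\vartheta-(1-\cos\vartheta)^2}{4H^3}.
$$

Thus $H\le2$, $|H'|\le1$, $H''\ge-1$ and $H''(0)=1/(2\varrho)$.

For $R>0$, the function $V=RK-\chi H(\vartheta)$ is bounded below and satisfies

$$
LV\le C_1+Rb\cos\vartheta-\chi\Big[D(H''+1)+\tfrac14|\nabla W|\sin^2\vartheta\Big].\tag{A.10}
$$

Here $C_1$ is independent of $R$, $\varrho$ and $M$. This holds because $\nabla\chi$, $\nabla u_0$ and the gradient of the direction of $\nabla\zeta$ are bounded on the support of $\chi$.

Given $R$, choose $\varrho$ with $D/(2\varrho)>2Rb_+$. We check that for all large $M$,

$$
LV\le C_1-Rb/2.\tag{A.11}
$$

This is immediate where $b=0$ or $\cos\vartheta\le-1/2$. Where $b>0$, we have $\chi=1$ and $|\nabla W|\ge cM$ for a fixed $c>0$. The term $DH''$ then gives (A.11) on a neighbourhood of $\vartheta=0$ independent of $M$. For the remaining angles $\sin^2\vartheta$ is bounded below, and the last term of (A.10) suffices.

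By Dynkin's formula and (A.11), the long-run mean fraction of time in $E$ is at most $2C_1/(Rb_-)$, from any initial state. The complement of $E$ is bounded. For large $R$, the Krylov–Bogoliubov argument therefore gives a stationary law, and ergodicity gives $\mathbb P(E)\le2C_1/(Rb_-)$. Since $R$ is arbitrary, (A.9) follows.

*Alignment.* On the annulus put $p=e^{-\nu W}\cos\psi$. The terms of $Lp$ that contain $\nabla W$ add up to $-e^{-\nu W}\mathbf t\cdot\nabla W$, which is zero. Thus

$$
Lp=e^{-\nu W}\big[L_0\cos\psi-W(\mathbf e\cdot\nabla\log\nu)\cos\psi\big],\qquad p_\theta=-e^{-\nu W}\sin\psi.\tag{A.12}
$$

Both expressions are bounded uniformly in $M$.

The operator $\mathcal G=-\lambda\sin\psi\,\partial_\psi+D\partial_\psi^2$ on the circle has stationary density proportional to $e^{(\lambda/D)\cos\psi}$. Under this density, $\cos\psi$ has mean $c_\lambda=I_1(\lambda/D)/I_0(\lambda/D)$. The equation $\mathcal GY=\cos\psi-c_\lambda$ therefore has a smooth even periodic solution. We write it as $Y=\Xi(\cos\psi)$ with $\Xi$ smooth on $[-1,1]$.

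Multiply $\Xi(p)$ by a spatial cutoff that is supported in the annulus and equals 1 near the lane. By (A.12), $L$ applied to the product is bounded uniformly in $M$. For large $M$, on $\{M\zeta<\epsilon\}$ we have $W\le\epsilon$ and $|\eta|\le2\delta$. There (A.8) and (A.12) give

$$
L\,\Xi(p)=\Xi'(p)Lp+D\,\Xi''(p)p_\theta^2=\cos\psi-c_\lambda+O(\delta+\epsilon),
$$

with a constant independent of $\delta$, $\epsilon$ and $M$. Now (A.1) and (A.9) imply

$$
\limsup_{M\to\infty}\big|\langle\mathbf 1_{|\eta|\le2\delta}\cos\psi\rangle-c_\lambda\big|=O(\delta).
$$

A diagonal sequence with $\delta\to0$ proves Theorem 3. ∎

## Convergence to Fermat's time

Let $\Gamma$ be as in Theorem 3, and write $|\Gamma|=\oint_\Gamma\nu\,ds$. Letting $\lambda\to\infty$ along a further diagonal sequence gives stationary laws that concentrate on $\Gamma$ and have $\langle\cos\psi\rangle\to1$.

Extend the velocity $\mathbf t/\nu$ on $\Gamma$ to a smooth compactly supported vector field $\mathbf v$. By stationarity, for each fixed $t$,

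$$
\mathbb E\int_0^t|\dot{\mathbf X}-\mathbf v(\mathbf X)|\,dt'=t\,\big\langle|\mathbf e/\nu-\mathbf v|\big\rangle\to0 .
$$

By Gronwall's inequality, the uniform distance on $[0,t]$ between the path and a full-speed motion around $\Gamma$ tends to zero in probability.

Suppose that each lap contains $n$ passages from $A$ to $B$. The discs are open, so $N_t\ge n(\lfloor t/|\Gamma|\rfloor-1)$ with probability tending to one. Using (2) and then letting $t\to\infty$, we obtain

$$
T_*\le|\Gamma|/n.\tag{A.13}
$$

Now let $\nu$ be nonconstant. Take a smooth simple arc $\sigma$ from a point of $A$ to a point of $B$ with $\int_\sigma\nu\,ds<\tau+\epsilon$. There is a point off $\sigma$ at which $\nu$ differs from its value at the start of $\sigma$. Complete $\sigma$ to a smooth simple closed curve through that point.

Inside a thin tubular neighbourhood, replace $\sigma$ by a smooth zigzag of $2n+1$ parallel strands that turns inside $A$ and $B$. The resulting curve $\Gamma$ is simple, and $\nu$ is not constant on it. It makes at least $n$ passages per lap, and

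$$
|\Gamma|\le(2n+1)(\tau+\epsilon)+C,
$$

with $C$ independent of $n$. Letting $n\to\infty$ and then $\epsilon\to0$ in (A.13) proves Theorem 1(b). ∎

## Quadratic and linear optimal transport

*Proof of Theorem 4(a).* Take $\nu=1$, so that headings are isotropic by (A.3). Use the labelled process with $A=\bigcup A_i$ and $B=\bigcup B_j$. As $r\to\infty$, its switching rates at the individual sites converge to $\mathbf J$. Indeed, Fatou's lemma bounds each of them from below, and their totals satisfy $J_r\le J$.

The idea is to let $q$ play the role of time in the dual Benamou–Brenier problem [17]. By linear programming duality, there are numbers $k_i^A,k_j^B$ with

$$
k_j^B-k_i^A\le2D\tau_{ij}^2,\qquad\sum_jk_j^BJ_j^B-\sum_ik_i^AJ_i^A=2D\,\mathcal C_2(\mathbf J).
$$

Let $d_i$ be the distance to $A_i$, truncated at the largest $\tau_{ij}$, and define

$$
P(\mathbf x,q)=\min_i\Big[k_i^A+\frac{2D\,d_i(\mathbf x)^2}{1+\epsilon-q}\Big].
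$$

Then $|\nabla_{\mathbf x}P|^2\le8DP_q$ almost everywhere. This convex inequality survives mollification, so we may take $P$ smooth. For $0\le q\le1$ we have $P\le k_i^A+O(\epsilon)$ on $A_i$ and $P\ge k_j^B-O(\epsilon)$ on $B_j$.

Put $\Phi=\int_0^qP(\mathbf x,z)\,dz$ and $Q=\int_0^q\sqrt{P_q(\mathbf x,z)}\,dz$. Fix $\mathbf x$. Let a bar denote the average over $\theta$, and let a star denote symmetric decreasing rearrangement in $\theta$.

Among sets of headings of given measure, an arc maximizes the length of $\int\mathbf e\,d\theta$. Hence

$$
\overline{\mathbf e\cdot\nabla_{\mathbf x}\Phi}=\int_0^1\nabla_{\mathbf x}P(\mathbf x,z)\cdot\overline{\mathbf e\,\mathbf 1_{q>z}}\,dz\le\int_0^1\sqrt{8DP_q(\mathbf x,z)}\;\overline{\cos\theta\,\mathbf 1_{q^*>z}}\,dz=\sqrt{8D}\;\overline{Q^*\cos\theta}.
$$

The Pólya–Szegő inequality on the circle [18] states that $\overline{(\partial_\theta Q^*)^2}\le\overline{(\partial_\theta Q)^2}$. Integration by parts and the Cauchy–Schwarz inequality now give

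$$
\overline{\mathbf e\cdot\nabla_{\mathbf x}\Phi}\le2\Big(D\,\overline{(\partial_\theta Q)^2}\Big)^{1/2}\le1+D\,\overline{\Phi_{qq}q_\theta^2}.
$$

By (A.5), $\langle P(s_B-s_A)\rangle\le1$. Letting $r\to\infty$ and then $\epsilon\to0$ gives $2D\,\mathcal C_2(\mathbf J)\le1$. ∎

*Proof of Theorem 4(b).* Let $\gamma'_{ij}$ be the rate of loaded legs from $A_i$ to $B_j$, and let $\gamma''_{ij}$ be the rate of empty legs from $B_j$ to $A_i$. Both are transport plans for $\mathbf J$. The legs occupy disjoint time intervals, so

$$
2\,\mathcal C_1(\mathbf J)\le\sum_{i,j}(\gamma'_{ij}+\gamma''_{ij})\tau_{ij}\le1.\tag{A.14}
$$

Conversely, let $2\,\mathcal C_1(\mathbf J)=1$. Take an optimal plan $\gamma$ and a least-time path $\sigma_{ij}$ for each $\gamma_{ij}>0$.

These paths are pairwise disjoint. If two share an endpoint, both are normal to the same disc there. If $\sigma_{ij}$ and $\sigma_{kl}$ share an interior point, exchange their tails. Optimality gives $\tau_{ij}+\tau_{kl}\le\tau_{il}+\tau_{kj}$, so the new paths are also least-time paths and have no corner. In either case the original paths lie on the same oriented geodesic. Since neither meets a third disc, they coincide.

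Extend the paths slightly into their end discs, and join them into a smooth simple closed curve on which $\nu$ is not constant. Fold each $\sigma_{ij}$ into $2\lfloor n\gamma_{ij}\rfloor+1$ strands. For any $\epsilon>0$, this can be done so that a lap takes time at most $(1+\epsilon)n+O(1)$. Each lap contains at least $n\gamma_{ij}-O(1)$ loaded legs from $A_i$ to $B_j$, and the same bound holds for the empty legs back.

The argument leading to (A.13) gives a sequence of trails with $\liminf\gamma'_{ij}\ge\gamma_{ij}$ and $\liminf\gamma''_{ij}\ge\gamma_{ij}$. Since $2\sum\gamma_{ij}\tau_{ij}=1$, the last inequality in (A.14) forces both plans to converge to $\gamma$. Their marginals therefore converge to $\mathbf J$. ∎
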